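# A Short Proof of the Decoupling Theorem for Weakly Coupled Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Parr's decoupling theorem: $\epsilon$-optimal policy caches for the regions of a Markov decision problem (MDP) with discount factor $\beta$ can be combined into an $\frac{\epsilon}{1-\beta}$-optimal policy by solving an MDP over the connecting states alone. The proof selects one cached policy per region and compares two value functions, each through a single Bellman backup. It needs no semi-Markov theory and no policies with memory. It produces a stationary policy directly, and it works under a weaker hypothesis, which also simplifies the construction of the caches.

## 1 Introduction

A large MDP can often be cut into regions that meet at only a few states. Dean and Lin (1995) exploit this by solving the regions repeatedly and passing values across the boundaries. Parr (1998a, Theorem 1) showed that the repetition can be avoided. If each region has a cache of policies that is adequate for all boundary values, then one small high-level problem yields a nearly optimal global policy. His algorithms for complete decoupling rest on this theorem.

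Related guarantees have different hypotheses. Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998) assume that each cache holds a policy computed from boundary values close to the optimal ones. Wen et al. (2020) analyze planning with policies computed from prescribed sets of exit values. Watanabe, van der Vegt, Junges, and Hasuo (2024) use cached local solutions to certify reachability probabilities.

Parr's proof follows an agent that picks a cached policy on entering a region and keeps it until it leaves. The printed argument is one paragraph, but it depends on three further steps:

1. A semi-Markov reduction identifies the high-level values with the values of this agent (Forestier & Varaiya, 1978; Parr & Russell, 1998).
2. The local Bellman errors are taken to bound a global Bellman error. This is false on the original state space (Section 4.2), so the states must be enlarged to record the policy in use.
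3. The bound of Williams and Baird (1993) turns the global Bellman error into a loss.

A stationary policy then takes a separate conversion, for which the reader is sent to Parr (1998b).

This paper removes the first two steps and the conversion, and proves the third in two lines. The idea is to stop following the agent. Take just one good policy in each region, ignore where the region is entered, and patch the local value functions together. The pieces disagree at the boundaries, but the high-level solution forces every disagreement to have the harmless sign.

## 2 Markov Decision Problems

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with transition probabilities $\mathcal T(s,a,s')$, rewards $R(s,a)$ and discount factor $0\le\beta<1$. For a function $X$ defined on the possible successors of $s$, write

$$Q_X(s,a)=R(s,a)+\beta\sum_{s'}\mathcal T(s,a,s')X(s').$$

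This *backup* is monotone in $X$. Only the basic facts about MDPs are assumed (Puterman, 1994). The value of a policy $\rho:\mathcal S\to\mathcal A$ satisfies $V_\rho(s)=Q_{V_\rho}(s,\rho(s))$. The optimal value function is the unique solution of the Bellman equation $V^*(s)=\max_aQ_{V^*}(s,a)$, and it is the value of some policy $\pi^*$.

The following comparison is standard. For $\rho=\pi^*$ it is the Bellman error bound of Williams and Baird (1993).

**Lemma 1** *If $Q_X(s,\rho(s))\le X(s)+c$ for all $s$, then $V_\rho\le X+\frac{c}{1-\beta}$. The same holds with both inequalities reversed.*

**Proof:** Let $D$ be the maximum of $V_\rho-X$, attained at $s$. Then $D\le Q_X(s,\rho(s))+\beta D-X(s)\le c+\beta D$. For the reversed statement, use the minimum. ∎

## 3 Regions and Policy Caches

The definitions in this section follow Parr (1998a). The states are partitioned into regions $G_1,\ldots,G_m$. The *out-space* $O_i$ consists of the states outside $G_i$ that can be reached from $G_i$ in one step. Put $U=\bigcup_iO_i$. The *in-space* of $G_i$ is $U\cap G_i$. A *cache* $\Pi_i$ is a nonempty set of policies $G_i\to\mathcal A$.

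Given values $x$ for the out-space states, let $f_\pi(s,x)$ be the expected discounted return from following $\pi\in\Pi_i$, starting at $s$, if arrival at $u\in O_i$ ends the process with payment $x(u)$. Thus

$$f_\pi(s,x)=Q_{f_\pi(\cdot,x)}(s,\pi(s))\ \text{ on }G_i,\qquad f_\pi(u,x)=x(u)\ \text{ on }O_i. \tag{1}$$

The *Bellman error* of $\pi$ at $x$ is

$$\max_{s\in G_i,\;a\in\mathcal A}\ \big[\,Q_{f_\pi(\cdot,x)}(s,a)-f_\pi(s,x)\,\big],$$

and $\pi$ is *$\epsilon$-optimal with respect to $x$* if this is at most $\epsilon$. A policy *dominates at $t$* if it maximizes $f_\pi(t,x)$ over the cache. A cache is *$\epsilon$-optimal* if, for each in-space state $t$ and each $x$ with entries in $[V_{\min},V_{\max}]$, the policy that dominates at $t$ is $\epsilon$-optimal with respect to $x$. Any rule for ties may be used. The interval bounds the values that states in $U$ can have under any policy.

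The *high-level problem* has states $U$, with the policies in $\Pi_i$ as the actions at $U\cap G_i$. Solving it means finding $v$ such that

$$v(t)=\max_{\pi\in\Pi_i}f_\pi(t,v)\qquad\text{for all } i \text{ and all } t\in U\cap G_i. \tag{2}$$

This is the Bellman equation of an ordinary MDP, by a familiar rescaling (compare Schweitzer, 1971). Write $f_\pi(t,x)=r+\sum_{u\in O_i}p(u)x(u)$. Leaving takes at least one step, so the nonnegative weights $p(u)$ have sum $q\le\beta$. Put $\lambda=\frac{1-\beta}{1-q}\in(0,1]$. Let action $\pi$ at $t$ pay $\lambda r$, move to $u$ with probability $\lambda p(u)/\beta$, and stay with the remaining probability $(1-\lambda)/\beta$. (If $\beta=0$, any transitions will do.) Its backup is $x(t)+\lambda\,(f_\pi(t,x)-x(t))$. Since every $\lambda$ is positive, the Bellman equation is equivalent to (2). In particular, $v$ exists and is unique.

## 4 Complete Decoupling

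Abbreviate $f_\pi(s,v)$ to $f_\pi(s)$. The *combined policy* $\sigma$ is defined at $s\in G_i$ by choosing a $\pi\in\Pi_i$ that maximizes $f_\pi(s)$ and setting $\sigma(s)=\pi(s)$.

**Theorem 1** *If each cache $\Pi_i$ contains a policy $\pi_i$ that is $\epsilon$-optimal with respect to $v$, then $V_\sigma\ge V^*-\frac{\epsilon}{1-\beta}$ at every state.*

**Proof:** For $s\in G_i$, define

$$L(s)=f_{\pi_i}(s),\qquad H(s)=\max_{\pi\in\Pi_i}f_\pi(s).$$

Then $L\le H$ everywhere, and $H=v$ on $U$ by (2). Each $f_\pi$ equals $v$ on its out-space, so

$$L\le f_{\pi_i}\quad\text{and}\quad f_\pi\le H\qquad\text{on }G_i\cup O_i,\text{ for all }\pi\in\Pi_i .$$

Every successor of a state $s\in G_i$ lies in $G_i\cup O_i$. Hence, for any action $a$, and for the policy $\pi$ that $\sigma$ chooses at $s$,

$$Q_L(s,a)\le Q_{f_{\pi_i}}(s,a)\le L(s)+\epsilon, \tag{3}$$

$$Q_H(s,\sigma(s))\ge Q_{f_\pi}(s,\pi(s))=H(s). \tag{4}$$

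Lemma 1, applied to (3) with $\rho=\pi^*$ and to (4) with $\rho=\sigma$, gives

$$V^*-\tfrac{\epsilon}{1-\beta}\ \le\ L\ \le\ H\ \le\ V_\sigma.\qquad∎$$

Half of this argument is old. Hauskrecht et al. (1998) mention the greedy rule that defines $\sigma$, and (4) is the reasoning behind option interruption (Sutton, Precup, & Singh, 1999) and policy switching (Chang, Givan, & Chong, 2004). Patched local value functions also appear in Evangelidis, Vázquez, and Gerasimou (2026), whose residual bound includes the absolute mismatch at the boundaries.

The step contributed here is (3), in which the mismatch costs nothing because $L\le v$ on $U$. I have not seen it used for this theorem, although I was unable to consult the thesis of Parr (1998b).

### 4.1 The Original Statement

To recover Parr's theorem, it remains to check that $v$ lies in the range for which the caches were built.

**Theorem 2 (Parr, 1998a, Theorem 1)** *If every region has an $\epsilon$-optimal cache, then solving an MDP with at most $\sum_i|O_i|$ states and $\sum_i|\Pi_i|$ actions yields a combination of the cached policies that is within $\frac{\epsilon}{1-\beta}$ of optimal. The bound holds at every state of every region with a nonempty in-space.*

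**Proof:** The high-level problem has the stated size. Form $L$ from arbitrary $\pi_i\in\Pi_i$, and let $\rho$ agree with $\pi_i$ on each $G_i$. Neither (4) nor the first inequality of (3) uses $\epsilon$-optimality, and the latter gives $Q_L(s,\rho(s))\le L(s)$ by (1). Lemma 1 yields $V_\rho\le L\le H\le V_\sigma$. Since $v=H$ on $U$, its entries lie in $[V_{\min},V_{\max}]$.

Now take $\pi_i$ to be the policy that dominates for $v$ at any one in-space state of $G_i$, and apply Theorem 1. If some regions have no in-space, choose their $\pi_i$ arbitrarily. They cannot be entered, so the other regions form an MDP on which (3) and (4) hold, and Lemma 1 applies there. ∎

Two conventions have been made explicit here, and the theorem is false without either. First, the definition of an $\epsilon$-optimal cache asks nothing of a region with an empty in-space, so nothing can be promised for an agent that starts there. Parr's device of requiring $\epsilon$-optimality at the start state as well supplies the missing $\pi_i$, and the proof then covers that region too.

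Second, it is not enough for $[V_{\min},V_{\max}]$ to contain the optimal values. Let $\epsilon,\beta>0$ and $K=\frac{\epsilon}{1-\beta}$. Take two one-state regions in which staying pays $0$ and crossing to the other pays $-K$, so that $V^*=0$. A cache holding only the crossing policy is $\epsilon$-optimal for all $x\ge0$, yet crossing forever loses $\frac{K}{1-\beta}>K$.

### 4.2 Why Two Functions Are Used

One might hope to discard $L$ and bound the Bellman error of the combined value function, as the original proof suggests. This fails even for $\epsilon$-optimal caches.

With $K$ as above, consider a region $\{s,t_1,t_2\}$ that is entered at $t_1$ and $t_2$ and has no exit. Each $t_j$ is absorbing and has two actions, paying $\epsilon$ and $0$. At $s$ the agent can stay for reward $0$, or take reward $\epsilon-\beta K/2$ and move to $t_1$ or $t_2$ with equal probability. The cache has two policies. Both stay at $s$, and the $j$th collects $\epsilon$ at $t_j$ only.

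Their values are $(0,K,0)$ and $(0,0,K)$, and each has Bellman error exactly $\epsilon$. The combined values are $(0,K,K)$, whether the agent chooses a policy at every step or only once. The Bellman error of these values at $s$ is

$$\epsilon+\frac{\beta K}{2}=\epsilon\left(1+\frac{\beta}{2(1-\beta)}\right),$$

which is an arbitrarily large multiple of $\epsilon$ as $\beta\to1$. The original argument must therefore be read on pairs consisting of a state and the policy in use. The function $L$ makes this enlargement unnecessary, because it never mixes policies within a region.

The bound also applies to Parr's agent, which begins with a dominating policy and chooses again only on entering a new region. By (1) and (2), the function $(s,\pi)\mapsto f_\pi(s)$ satisfies the evaluation equations of that agent's Markov chain. Its value from a starting state $s$ is therefore $H(s)$, and $H\ge V^*-\frac{\epsilon}{1-\beta}$ was shown above.

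## 5 Value Space Search

Theorem 1 does not require the good policy to dominate anywhere, and this simplifies the construction of caches. Fix a region $G$ and weights $w(s)$. Say that a cached policy *leads* at $x$ if it maximizes the score $\sum_{s\in G}w(s)f_\pi(s,x)$ over the cache. When $w$ is concentrated on one entry state, the next statement is Parr's Theorem 2, and the linear program is his.

**Theorem 3** *For rational data, the largest Bellman error of a leading policy, over all $x$ with entries in $[V_{\min},V_{\max}]$, can be found in polynomial time, together with a point that attains it.*

**Proof:** For each cached $\pi$, each $s\in G$ and each $a$, maximize $Q_{f_\pi(\cdot,x)}(s,a)-f_\pi(s,x)$ over the $x$ in range at which $\pi$ leads. The objective and constraints are affine in $x$, with coefficients obtained from the linear system (1). Linear programs can be solved in polynomial time (Khachiyan, 1979). Return the best solution among the feasible programs. ∎

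Take $w\equiv1$ and $\epsilon\ge0$, and start from any cache. While some leading policy $\pi$ has error greater than $\epsilon$ at some $x$ in range, add a policy $\pi'$ that is optimal for the region with exit values $x$. Then $f_{\pi'}(\cdot,x)\ge f_\pi(\cdot,x)$, and the two functions differ because $\pi'$ has Bellman error zero. So $\pi'$ outscores the entire cache and must be new.

There are finitely many policies, so the search stops. The cache then contains an $\epsilon$-optimal policy for every $x$ in range, including $v$, and Theorem 1 applies. Parr's search needs a family of linear programs for every entry state, and it needs either sufficiently noisy actions or extra constraints to break ties. This version uses one family and needs neither.

## 6 Conclusion

This paper reduced the decoupling theorem to the chain $V^*-\frac{\epsilon}{1-\beta}\le L\le H\le V_\sigma$, in which each outer inequality comes from one backup on the original state space. The error bound and the size of the high-level problem are unchanged. The resulting policy is stationary, and each cache needs only one good policy at the high-level solution.

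Nothing here limits the size of the caches. The search of Section 5 always terminates, but this paper does not settle Parr's question of whether such a search finds a cache of polynomial size whenever one exists.
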